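# A Short Convergence Proof for Few-Round Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-round learning, due to Park, Han, Kim, Seo and Moon, meta-trains an initial model for $R$ rounds of federated learning (FL). Its convergence theorem is established under a first-order convention, in which the Jacobian of the $R$ rounds is taken to be the identity. We show that, under this convention, meta-training is exactly stochastic gradient descent (SGD) on an $L$-smooth function. The reason is that one round commutes with $R$ rounds. This yields a proof of a few lines and removes a factor $2^{R+2}$ from the error term. A separate argument covers the large learning rates that the theorem allows but its original proof excludes. The convention cannot simply be dropped: without it the stated bound is false, even for two participants with convex losses. We prove, however, that the bound holds with no approximation whenever the learning rates satisfy $\alpha\le 2\beta/5$ and $\beta L2^R\le 1/2$.

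## 1 Introduction

Communication is often the main cost of FL, so a good starting model is valuable. Park et al. [1] learn such a model through episodes. In each episode a random group of $K$ participants runs $R$ rounds of FL with learning rate $\alpha$. The gradient at the resulting model is then applied to the starting model with learning rate $\beta$. The objective $F(\phi)$ is the expected loss of a group after $R$ rounds started at $\phi$.

### 1.1 Backgrounds and Main Contributions

**Motivation.** Theorem 1 of [1] states that, for $L$-smooth losses and $\alpha\in(0,1/L]$, the iterates satisfy

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\phi^t)\|^2\le \frac{4(F(\phi^0)-F(\phi^\star))}{\beta T}+\beta L2^{R+2}\Big(\frac{V_d}{|D|}+\frac{V_p}{K}\Big). \tag{1}
$$

Here $\phi^\star$ minimizes $F$, $|D|$ is the mini-batch size, and $V_d,V_p$ are variance bounds. The original proof consists of a recursion over the rounds, a variance lemma and a five-step descent argument. We write (S$j$) for equation ($j$) in the supplement of [1].

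**Goal and challenge.** We seek a shorter proof of (1). This first requires fixing its meaning. Section 2.2.2 of [1] discards the second-derivative terms in the Jacobian of the $R$ rounds, which leaves the identity matrix, and adopts this choice for the analysis. No error term is charged for it. We call this the *first-order convention*.

**Key idea.** A map with identity Jacobian is a translation. The $R$-round map commutes with a single round, so the gradient of the group's loss is invariant under this translation. The gradient at the end of an episode therefore equals the gradient at its start, and the rounds disappear from the analysis.

**Comparison with the original proof.** That proof makes two substitutions. In (S2) and (S38), the meta-gradient is replaced by the gradient at the final model. In (S23)–(S24), the gradient at the final model is replaced by the gradient at the starting model. It also imposes $\beta L2^R\le1/2$ at (S56). Our proof derives both substitutions from the convention. For $\beta\le1/L$, which includes the whole range treated in [1], it uses no other consequence of the convention. It needs no recursion over rounds, no exact formula for sampling without replacement, and no bound on a bias term.

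**Main contributions.**

- We give a **short proof of (1)** under the convention of [1], for all $\alpha\in(0,1/L]$ and all $\beta>0$, with better constants when $\beta\le1/L$ (Theorem 1).
- We prove (1) **without the convention** when $\alpha$ is small relative to $\beta$ (Theorem 2).
- We show that (1) is **false in general without the convention**, so that some further condition is necessary (Section 4).

### 1.2 Related Works

**Nonconvex SGD.** Our descent-and-telescoping computation is that of Ghadimi and Lan [2], and we reproduce it in full. The sampling estimate in Lemma 2 is classical. Absorbing a bias into the descent inequality, as in Theorem 2, is also a standard technique [3]. What we add is the reduction by commutation in Lemma 1. We know of no proof of (1) other than the one in [1].

**First-order meta-learning.** The first-order update comes from model-agnostic meta-learning (MAML) [4]. Fallah, Mokhtari and Ozdaglar [5] analyze it for one inner step with Lipschitz Hessians. They show with quadratic losses that it can miss the stationary points of the objective. Likhosherstov et al. [6] prove non-convergence for any number of inner steps. Section 4 adapts this known obstruction to the hypotheses of [1].

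**Analyses of the inner loop.** Estimates involving $(1+\alpha L)^R-1$ appear in the study of exact multi-step MAML by Ji, Yang and Liang [7]. Mishchenko, Hanzely and Richtárik [8] use a relative error bound for the first-order gradient and need no Hessian smoothness, but their objective is an average of Moreau envelopes. The works closest to Theorem 2 are [5] and [8]. Theorem 2 differs in treating the $R$-round objective itself under the assumptions of [1].

## 2 Few-Round Learning Algorithm

### 2.1 Problem Setup

We use the model analyzed in [1]; see (S4), (S20), (S31) and (S39). Participant $k\in\{1,\dots,N\}$ has a loss $f_k:\mathbb R^n\to\mathbb R$, the average of $l_k(\cdot\,;x)$ over a finite dataset $D_k$. A group $A$ is a uniformly random set of $K$ participants. Put

$$
f_A=\frac1K\sum_{k\in A}f_k,\qquad f=\frac1N\sum_{k=1}^Nf_k=\mathbb E_Af_A.
$$

One round of local updates and aggregation is the map $U_A(\phi)=\phi-\alpha\nabla f_A(\phi)$. For $R\ge1$, let $\theta_A=U_A^R$ be its $R$-fold composition, and define

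$$
F(\phi)=\mathbb E_Af_A(\theta_A(\phi)),\qquad g_A(\phi)=(\nabla f_A)(\theta_A(\phi)),\qquad G(\phi)=\mathbb E_Ag_A(\phi).
$$

As in [1], $F$ is assumed to have a minimizer $\phi^\star$.

### 2.2 Meta-Training

An episode starting at $\phi$ draws a fresh group $A$. Each member draws a fresh uniform mini-batch of size $|D|$ and computes its gradient at $\theta_A(\phi)$. With $v$ the average of these gradients, the next iterate is $\phi-\beta v$. Thus $\mathbb E[v\mid A]=g_A(\phi)$.

### 2.3 First-Order Convention

Let $\delta$ be the smallest number such that $\mathrm{id}-\theta_A$ is $\delta$-Lipschitz for every $A$. The convention says that each $\theta_A$ has identity Jacobian, that is, $\delta=0$.

## 3 Convergence Analysis

The three assumptions are those of [1].

**Assumption 1.** *Each $\nabla f_k$ is $L$-Lipschitz.*

**Assumption 2.** *For all $k$ and $\phi$, $\mathbb E_{x\in D_k}\|\nabla l_k(\phi;x)-\nabla f_k(\phi)\|^2\le V_d$.*

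**Assumption 3.** *For all $\phi$, $\frac1N\sum_k\|\nabla f_k(\phi)-\nabla f(\phi)\|^2\le V_p$.*

Write $V=V_d/|D|+V_p/K$ and $\Delta=F(\phi^0)-F(\phi^\star)$. The results below are proved in the Supplementary Material.

**Lemma 1.** *For all $A$ and $\phi$, $\|g_A(\phi)-\nabla f_A(\phi)\|\le\delta\|\nabla f_A(\phi)\|$.*

**Lemma 2.** *For fixed $\phi$, the vector $\xi=(v-g_A(\phi))+(\nabla f_A(\phi)-\nabla f(\phi))$ satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le V$.*

**Theorem 1.** *Let Assumptions 1–3 and the first-order convention hold, and let $\alpha\in(0,1/L]$. Then (1) holds for all $\beta>0$ and $T\ge1$. If $\beta\le1/L$, then moreover*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\phi^t)\|^2\le\frac{2\Delta}{\beta T}+\beta LV. \tag{2}
$$

The convention is an idealization, and few losses satisfy it exactly. The next theorem does without it. Since $F$ may then fail to be differentiable, we let $\|\nabla F(\phi)\|$ denote $\limsup_{h\to0}|F(\phi+h)-F(\phi)|/\|h\|$. This equals the norm of the true gradient wherever that exists.

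**Theorem 2.** *Let Assumptions 1–3 hold, and suppose $\beta L2^R\le1/2$ and $\delta\le\beta L2^{R-2}$. Then (1) holds, even with $3$ in place of the leading $4$. The condition on $\delta$ is satisfied whenever $\alpha\le 2^R\beta/(5R)$, and in particular whenever $\alpha\le2\beta/5$.*

The experiments of [1] use $\alpha=10^{-4}$, $\beta=10^{-3}$ and $R=3$. These values meet the learning-rate conditions of Theorem 2 for every $L\le62.5$.

## 4 Counterexamples

We show that Assumptions 1–3 alone do not imply (1), even for arbitrarily small $\beta$. Replacing $\nabla F$ by $G$ on the left side does not rescue the bound.

**Setup.** Take $n=1$, $N=2$, $K=1$, any $R\ge1$ and any $\alpha\in(0,1)$. Let $H(x)=x^2/2$ for $|x|\le2$ and $H(x)=2|x|-2$ otherwise. Give each participant one data point, with

$$
f_1(x)=H(x),\qquad f_2(x)=\tfrac12H(x-1).
$$

Since $|f_1'-f_2'|\le3$, the assumptions hold with $L=1$, $V_d=0$ and $V_p=9/4$. Put $q_1=(1-\alpha)^R$ and $q_2=(1-\alpha/2)^R$. On $(-1,2)$ we have

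$$
F'(x)=\tfrac14\big(2q_1^2x+q_2^2(x-1)\big),\qquad G(x)=\tfrac14\big(2q_1x+q_2(x-1)\big).
$$

The respective zeros are $x_F=q_2^2/(2q_1^2+q_2^2)$ and $x_G=q_2/(2q_1+q_2)$. Both lie in $(0,1)$, and they differ because $0<q_1<q_2$.

The function $F$ is convex. To see this, center coordinates at the minimizer of $f_k$. Then $f_k$ is even and $U_{\{k\}}$ is odd, and on $[0,\infty)$ both are nonnegative, nondecreasing and convex. Hence $f_k\circ U_{\{k\}}^R$ is convex.

It follows that $\phi^\star=x_F$. Start at $\phi^0=x_F$, so that the right side of (1) is $9\cdot2^R\beta$. For $\beta\le1$, each update is a convex combination of the current point with $0$ or $1$. The iterates therefore stay in $[0,1]$, and

$$
\mathbb E\phi^t-x_G=(1-\beta\mu)^t(x_F-x_G),\qquad \mu=\tfrac14(2q_1+q_2)\in(0,\tfrac34).
$$

**Result for the true gradient.** By Jensen's inequality, $\mathbb E[F'(\phi^t)^2]\ge F'(\mathbb E\phi^t)^2$. The latter tends to $F'(x_G)^2>0$, which does not depend on $\beta$. So (1) fails for all small $\beta$ once $T$ is large. For example, $R=1$, $\alpha=1/2$ and $\beta=10^{-5}$ give $F'(x_G)^2=(3/112)^2>7\cdot10^{-4}$, against a claimed bound of $1.8\cdot10^{-4}$.

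**Result for the first-order gradient.** For $t\le1/\beta$ we have $(1-\beta\mu)^t\ge1/4$, and hence $\mathbb E[G(\phi^t)^2]\ge G(x_F)^2/16>0$. So (1) with $G$ in place of $\nabla F$ fails for all small $\beta$ and all $T\le1/\beta$.

**Result for large $\beta$.** Without the convention, an upper bound on $\beta$ is also needed. Take $N=K=R=1$, $f_1(x)=x^2/2$ with one data point, $\alpha=1/2$ and $\beta=6$. Then $\phi^t=(-2)^t\phi^0$, while the right side of (1) tends to zero.

## 5 Conclusion

Under the first-order convention, the convergence theorem for few-round learning follows from one commutation identity and the usual SGD computation. Without the convention the bound can fail. The same identity restores it, with the stated constants, when the local learning rate is a small enough fraction of an admissible meta learning rate.

---

# Supplementary Material

Sections A and B.1 together replace the whole proof in [1]. The remaining sections prove statements that the original argument does not reach. Throughout, we use the fact that a function $u$ with $L$-Lipschitz gradient satisfies

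$$
|u(x+h)-u(x)-\langle\nabla u(x),h\rangle|\le\tfrac L2\|h\|^2, \tag{3}
$$

which follows by integrating $\nabla u$ along the segment.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

Let $c_A=\mathrm{id}-\theta_A$. Since $\theta_A(U_A(\phi))=U_A(\theta_A(\phi))=\theta_A(\phi)-\alpha g_A(\phi)$, we have

$$
c_A(U_A(\phi))-c_A(\phi)=\alpha\big(g_A(\phi)-\nabla f_A(\phi)\big).
$$

The left side has norm at most $\delta\|U_A(\phi)-\phi\|=\delta\alpha\|\nabla f_A(\phi)\|$. ∎

### A.2 Proof of Lemma 2

The vectors $u_k=\nabla f_k(\phi)-\nabla f(\phi)$ sum to zero, so $\sum_{j\ne k}\langle u_j,u_k\rangle\le0$. All pairs are equally likely to lie in $A$, so we may drop the cross terms to get

$$
\mathbb E\|\nabla f_A(\phi)-\nabla f(\phi)\|^2\le\frac1{K^2}\,\mathbb E\sum_{k\in A}\|u_k\|^2\le\frac{V_p}K. \tag{4}
$$

Given $A$, each member's mini-batch error has mean zero and second moment at most $V_d/|D|$. By convexity, so does their average $v-g_A(\phi)$. The two summands of $\xi$ are therefore centered and uncorrelated, and their second moments add. ∎

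## B Proof of Theorem 1

### B.1 The case $\beta\le1/L$

**Step 1: Reduction to SGD.** Each $\theta_A$ is a translation, so $\nabla F=\mathbb E_Ag_A$. Lemma 1 gives $g_A=\nabla f_A$. Hence $\nabla F=\nabla f$ is $L$-Lipschitz, and $v=\nabla F(\phi)+\xi$.

**Step 2: Descent.** By (3), Lemma 2 and $\beta L\le1$,

$$
\begin{aligned}
\mathbb EF(\phi-\beta v)&\le F(\phi)-\beta\|\nabla F(\phi)\|^2+\tfrac{L\beta^2}2\big(\|\nabla F(\phi)\|^2+V\big)\\
&\le F(\phi)-\tfrac\beta2\|\nabla F(\phi)\|^2+\tfrac{L\beta^2}2V.
\end{aligned}
$$

Apply this at $\phi=\phi^t$, take expectations and sum over $t<T$. Since $\mathbb EF(\phi^T)\ge F(\phi^\star)$, we obtain (2), and hence (1). ∎

### B.2 The case $\beta>1/L$

We show that $\|\nabla F\|^2\le4RV_p/K$ everywhere. This gives (1), because $4R\le\beta L2^{R+2}$.

Here $c_A$ is a constant vector. The difference $e_A=f_A(\phi)-f_A(\phi-c_A)$ has gradient $\nabla f_A-g_A=0$, so it is constant too. In particular, $f=F+\mathbb Ee_A$ is bounded below. By (3) and $\alpha\le1/L$,

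$$
e_A\ge\frac\alpha2\sum_{r<R}\|\nabla f_A(U_A^r(\phi))\|^2.
$$

Keeping only the term $r=0$ gives the first inequality below. Applying Cauchy–Schwarz to $c_A=\alpha\sum_{r<R}\nabla f_A(U_A^r(\phi))$ gives the second:

$$
\|\nabla f_A(\phi)\|^2\le2e_A/\alpha,\qquad \|c_A\|^2\le2\alpha Re_A. \tag{5}
$$

Let $\bar f_A(x)$ and $\bar f(x)$ be the averages of $f_A$ and $f$ over the ball of radius $\rho$ about $x$. As $\rho\to\infty$, shifting this ball by at most $\|c_A\|$ changes a vanishing fraction of its volume. Since $\nabla f_A$ is bounded, $\nabla\bar f_A$ varies by $o(1)$ along the segment from $x-c_A$ to $x$, uniformly in $x$. By Young's inequality and (5),

$$
e_A=\bar f_A(x)-\bar f_A(x-c_A)=\langle\nabla\bar f_A(x),c_A\rangle+o(1)\le\alpha R\|\nabla\bar f_A(x)\|^2+\tfrac12e_A+o(1).
$$

By Jensen's inequality, (4) also holds for the averaged functions. Therefore

$$
\mathbb Ee_A\le2\alpha R\big(\|\nabla\bar f(x)\|^2+V_p/K\big)+o(1).
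$$

The function $\bar f$ is $L$-smooth and bounded below, so $\inf_x\|\nabla\bar f(x)\|=0$; otherwise gradient descent would drive it to $-\infty$. Taking the infimum over $x$ and then letting $\rho\to\infty$ gives $\mathbb Ee_A\le2\alpha RV_p/K$. Finally, (5) yields $\|\nabla F\|^2\le\mathbb E\|\nabla f_A\|^2\le4RV_p/K$. ∎

## C Proof of Theorem 2

Put $\eta=\beta L2^{R-2}$, so that $\delta\le\eta\le1/8$ and $\beta L/2\le\eta$. Fix $\phi$, at which $G$, $g_A$ and all gradients below are evaluated. Set

$$
m=(\mathbb E\|v\|^2)^{1/2},\qquad \Lambda=\big(F(\phi)-\mathbb EF(\phi-\beta v)\big)/\beta,\qquad P=\|G\|^2+\delta^2m^2.
$$

Note that $\mathbb Ev=G$ and $\mathbb E\|g_A\|\le\mathbb E\|v\|\le m$.

**Step 1: Expanding $F$.** For any $h$, we have $\theta_A(\phi+h)=\theta_A(\phi)+h+w_A$ with $\|w_A\|\le\delta\|h\|$. Apply (3) to $f_A$ at $\theta_A(\phi)$ and average over $A$:

$$
|F(\phi+h)-F(\phi)-\langle G,h\rangle|\le\delta m\|h\|+\tfrac L2(1+\delta)^2\|h\|^2.
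$$

Letting $h\to0$ gives $\|\nabla F\|^2\le(\|G\|+\delta m)^2\le2P$. Taking $h=-\beta v$ and then expectations gives

$$
P\le\Lambda+\Big(\delta+\delta^2+\tfrac{\beta L}2(1+\delta)^2\Big)m^2\le\Lambda+\tfrac52\eta m^2, \tag{6}
$$

where we used $\frac98+\frac{81}{64}\le\frac52$.

**Step 2: Bounding $m$.** Lemma 1 and the triangle inequality give $\|g_A-\nabla f_A\|\le\frac\delta{1-\delta}\|g_A\|\le\frac17\|g_A\|$. Since $v-\nabla f=\xi+(g_A-\nabla f_A)$, Lemma 2 yields

$$
m^2-\|G\|^2=\mathbb E\|v-\mathbb Ev\|^2\le\mathbb E\|v-\nabla f\|^2\le2V+\tfrac2{49}m^2.
$$

Thus $m^2\le\frac{49}{47}(P+2V)$.

**Step 3: Summing over episodes.** Insert this into (6). Since $\frac52\cdot\frac{49}{47}\le\frac83$ and $\eta\le\frac18$, we get $P\le\Lambda+\frac13P+\frac{16}3\eta V$. Hence

$$
\|\nabla F(\phi)\|^2\le2P\le3\Lambda+16\eta V=3\Lambda+\beta L2^{R+2}V.
$$

The expectations of $\Lambda$ at $\phi^0,\dots,\phi^{T-1}$ telescope to at most $\Delta/\beta$, which proves the bound.

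**Step 4: The condition on $\alpha$.** The map $U_A$ is $(1+\alpha L)$-Lipschitz, and $c_A=\alpha\sum_{r<R}\nabla f_A\circ U_A^r$. Therefore

$$
\delta\le\alpha L\sum_{r<R}(1+\alpha L)^r=(1+\alpha L)^R-1\le e^{\alpha LR}-1.
$$

If $\alpha\le2^R\beta/(5R)$, then $x=\alpha LR\le\frac45\eta\le\frac1{10}$, so $\delta\le x/(1-x)\le\eta$. The special case $\alpha\le2\beta/5$ follows from $2^R\ge2R$. ∎

## D Discussion on the Convention

One might grant only the first substitution of [1], and only on average, by assuming $\nabla F=G$ and nothing about $\delta$. Put $q=(1+\alpha L)^R\le2^R$. Each $\theta_A$ is $q$-Lipschitz, so $F$ is $Lq$-smooth. For $\beta Lq\le1$, the descent computation of B.1 bounds the left side of (1) by

$$
\frac{2\Delta}{\beta T}+\beta Lq\Big(\frac{V_d}{|D|}+\sup_\phi\mathbb E\|g_A(\phi)-G(\phi)\|^2\Big). \tag{7}
$$

Suppose the final model is treated as independent of the group, as the notation $\theta^R(\phi)$ in [1] may suggest. Then (4), applied at that model, bounds the supremum by $V_p/K$, and (1) follows.

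Otherwise the supremum is at most $q^2V_p/K$. To see this, write $s(X)=(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$, $X_r=U_A^r(\phi)$ and $b_r=\sqrt{V_p/K}+Ls(X_r)$. Comparing $\nabla f_A(X_r)$ with $\nabla f_A(\mathbb EX_r)$ and using (4) gives $s(\nabla f_A(X_r))\le b_r$. Hence $s(X_{r+1})\le s(X_r)+\alpha b_r$, and so $b_{r+1}\le(1+\alpha L)b_r$. It follows that $s(g_A)\le b_R\le q\sqrt{V_p/K}$.

Under this weaker hypothesis, (7) thus implies (1) whenever $\beta Lq\le1$ and $q^3\le2^{R+2}$. The second condition holds if $R=1$ or $\alpha\le1/(4L)$. We do not settle the remaining range under the weaker hypothesis. The argument of [1] does not settle it either, since it relies on the second substitution.
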